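# Interconnecting Systems Having Region-Dependent Input-to-State Gains: How Much Must the Regions Overlap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ input-to-state stable systems without external inputs is considered. Its gains depend on the amplitude of the state, measured by the largest Lyapunov value. Finitely many overlapping amplitude intervals are given, each with its own gains and its own small gain condition, and the outermost gains have arbitrarily large decay points. A test on the gains is shown to imply global asymptotic stability. When it fails, some network has a periodic solution, once the gains are enlarged and the intervals shrunk by arbitrarily small amounts. For a local region $[0,M_\ell)$ and a non-local region $(M_g,\infty)$, the test yields a formula for the critical value of $M_\ell$. For gains of maximum type bounded by a function $\gamma\ge\mathrm{id}$, the inequality $M_\ell>\gamma^{\circ(N-2)}(M_g)$ suffices, and this bound cannot be lowered.

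## 1 Introduction

Small gain arguments go back to the input-output theory of feedback loops [1]. Their versions for input-to-state stable (ISS) systems [2] were obtained in [3] with trajectory estimates and in [4] with Lyapunov functions. Networks are treated in [5, 6, 7], and [8] is a recent survey.

A gain that must hold on the whole state space may be much larger than one that holds on a part of it. For this reason, Stein Shiromoto, Andrieu and Prieur [9] equip one of two interconnected systems with a local gain, valid below a level $M_\ell$, and a non-local gain, valid above a level $M_g$. They deduce global asymptotic stability from a small gain condition in each region and the inequality $M_g<M_\ell$. The width of the overlap plays no role.

The closest later works are [10], where the gains of both systems change with the region, and [12, 13], which deal with networks and with many regions. Local estimates for networks are given in [11]. In [10, 12], global stability follows from the gains when a non-local estimate of the attractor lies inside a local estimate of the basin of attraction. Otherwise, these works and [13] impose divergence conditions on the vector field.

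The present work asks how much overlap is really needed when only the gains are known. The setting is a finite network without external inputs, whose regions are finitely many intervals of the largest Lyapunov value. Each region satisfies a small gain condition, and the outermost gains have arbitrarily large decay points. Three answers are given.

- Theorem 1 is a stability test for any number of regions. It is also necessary for stability of all networks with the given gains, up to an arbitrarily small change of the gains and regions.
- Theorem 2 reduces the test, for two regions, to an inequality $M_\ell>M^\star$, and gives a formula for $M^\star$.
- Theorem 3 concerns gains of maximum type bounded by $\gamma\ge\mathrm{id}$. It suffices that every interval $[s,\gamma^{\circ(N-2)}(s)]$ lies in one region, and this is sharp. For $N=2$ the interval is a point, which explains why any overlap works in [9].

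It is well known that switching among stable systems may destroy stability [15]. The contribution here is the exact threshold. Some tools are borrowed: the passage to upper limits from [3], decay points from [5, 6], and the proof of necessity by constructing a destabilizing system from works such as [14]. The map $Q_G$ below is a variant of an operator used in [7].

Section 2 states the problem, Section 3 the results, and Section 4 applies them. The proofs occupy Section 5. Section 6 concludes, and Section 7 proves three lemmas.

**Notation.** For $r,w\in\mathbb R^N$, the relation $r\le w$ (resp. $r\ll w$) means $r_i\le w_i$ (resp. $r_i<w_i$) for every $i$. The componentwise minimum and maximum are $r\wedge w$ and $r\vee w$. A scalar in a vector expression stands for the vector having all entries equal to it. The Euclidean norm is $|\cdot|$, and $\|r\|=\max_i|r_i|$ is called the *amplitude* of $r$. The classes $\mathcal K$ and $\mathcal K_\infty$ are the usual ones. The $d$-fold composition of $\gamma$ is $\gamma^{\circ d}$, with $\gamma^{\circ0}=\mathrm{id}$.

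## 2 Background and problem statement

**System under consideration.** Let $N\ge2$ and consider the network
$$\dot x_i=f_i(x),\qquad x_i\in\mathbb R^{n_i},\quad i=1,\dots,N,\tag{1}$$
where $x=(x_1,\dots,x_N)$, each $f_i$ is locally Lipschitz and $f_i(0)=0$. Each subsystem has a locally Lipschitz, proper and positive definite function $V_i$. Let $V(x)=(V_1(x_1),\dots,V_N(x_N))$ and
$$D^+_{f_i}V_i(x)=\limsup_{\tau\searrow0}\frac{V_i(x_i+\tau f_i(x))-V_i(x_i)}{\tau}.$$
Along a solution, write $v(t)=V(x(t))$. The function $v_i$ is locally Lipschitz and its upper right Dini derivative is $D^+_{f_i}V_i(x(t))$ [16, Appendix I].

**Definition 1.** A *gain operator* is a continuous map $G:\mathbb R^N_{\ge0}\to\mathbb R^N_{\ge0}$ that preserves $\le$, vanishes at $0$, and whose component $G_i$ does not depend on $r_i$. It is of *maximum type* if $G_i(r)=\max_{j\ne i}\gamma_{ij}(r_j)$ with $\gamma_{ij}\in\mathcal K\cup\{0\}$. A vector $q$ with $G(q)\ll q$ is a *decay point* of $G$.

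The classical theory uses one gain operator on the whole state space. From a suitable path $\sigma$ of decay points, it produces the Lyapunov function $\max_i\sigma_i^{-1}(V_i(x_i))$ [6].

**Problem statement.** Suppose that each of several amplitude intervals has its own gain operator, which satisfies a small gain condition there. The problem is to find the overlaps for which this information alone implies global asymptotic stability.

**Example 1.** For $N\ge3$ and $\gamma\in\mathcal K_\infty$, let
$$\begin{aligned}\Gamma^\ell(r)&=\big(0,\ \gamma(r_1),\ \gamma(r_2),\dots,\gamma(r_{N-1})\big),\\ \Gamma^g(r)&=\big(\gamma(r_N),\ 0,\ \gamma(r_2),\dots,\gamma(r_{N-1})\big).\end{aligned}\tag{2}$$
These operators describe a ring that is cut at one link for small amplitudes and at another link for large ones. Each of them is a cascade. An instance with scalar states is
$$\dot x_1=-x_1+4\theta_g(\|x\|)x_3,\qquad \dot x_2=-x_2+4\theta_\ell(\|x\|)x_1,\qquad \dot x_3=-x_3+4x_2,\tag{3}$$
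where $\theta_\ell$ and $\theta_g$ are Lipschitz with values in $[0,1]$. The function $\theta_\ell$ equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. The function $\theta_g$ equals $0$ on $[0,5]$ and $1$ on $[6,\infty)$. With $V_i=|x_i|$ and $\gamma(s)=4.5s$, the operator $\Gamma^\ell$ is valid below $M_\ell=5$ and $\Gamma^g$ is valid above $M_g=1$.

A decay point of $\Gamma^g$ above $(1,1,1)$ has first entry larger than $4.5^2$. A decay point of $\Gamma^\ell$ above that one has third entry larger than $4.5^4$. Nesting the corresponding sublevel sets thus requires $M_\ell>410$. It will be seen that the critical value for these gains is $4.5$.

## 3 Assumptions and main results

### 3.1 Assumptions on the regions

The data are finitely many intervals $\mathbf I_k$, relatively open in $\mathbb R_{\ge0}$ and covering it, and a gain operator $\Gamma^k$ for each of them.

**Assumption 1.** There exist continuous positive definite functions $\lambda_i$ such that, for all $i$, $k$ and $x$ with $\|V(x)\|\in\mathbf I_k$,
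$$V_i(x_i)>\Gamma^k_i(V(x))\ \Rightarrow\ D^+_{f_i}V_i(x)\le-\lambda_i(x_i).\tag{4}$$

In particular, subsystem $i$ is ISS with Lyapunov gain $\max_k\Gamma_i^k$. The next assumption involves only the data.

**Assumption 2.** For every $k$, no $r\ne0$ with $\|r\|\in\mathbf I_k$ satisfies $r\le\Gamma^k(r)$. Moreover, there is an index $g$ such that $\mathbf I_g$ is unbounded and every vector lies below some decay point of $\Gamma^g$.

Let $\Gamma(r)$ be the componentwise minimum of the vectors $\Gamma^k(r)$ with $\|r\|\in\mathbf I_k$, and let
$$\mathbf C_i=\{r\in\mathbb R^N_{\ge0}:r_i\le\Gamma_i(r)\}.$$
Assumption 1 says that $V_i$ decreases when $V(x)\notin\mathbf C_i$. The set $\mathbf C_i$ is closed, because the intervals are open. Although $\Gamma$ need not be monotone, it is monotone at each fixed amplitude. Hence
$$r\in\mathbf C_i,\quad r\le r',\quad r'_i=r_i,\quad\|r'\|=\|r\|\quad\Longrightarrow\quad r'\in\mathbf C_i.\tag{5}$$

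### 3.2 Any number of regions

**Definition 2.** Let $a>0$ and $w\in\mathbb R^N_{\ge0}$. An index $i$ is *$a$-active at $w$* if there exists $r\in\mathbf C_i$, called a *witness*, with $r\le w$, $r_i=w_i$ and $\|r\|\ge a$. A pair $(a,b)$, with $b\in\mathbb R^N_{\geq0}$ and $0<a\le\|b\|$, is *recurrent* if

- **(R1)** every index is $a$-active at $b$;
- **(R2)** whenever $b\wedge a\le w\le b$ and $w\ne b$, some index $i$ with $w_i<b_i$ is $a$-active at $w$.

Condition (R1) says that each level $b_i$ can be maintained, possibly in a different region for each $i$. Condition (R2) says that nothing prevents $b$ from being rebuilt after the amplitude has dropped to $a$. By (5), a witness of amplitude $\nu$ can always be replaced by $w\wedge\nu$, which has the same amplitude.

**Theorem 1.** *Let Assumption 2 hold.*

*(i) If there is no recurrent pair, then the origin is globally asymptotically stable for every network (1) that satisfies Assumption 1.*

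*(ii) Suppose that there is a recurrent pair. Let $\varepsilon>0$ and let $\mathbf J_k\subset\mathbf I_k$ be any closed intervals. Then there is a $\mathcal C^\infty$ network (1), with $n_i=2$ and $V_i(x_i)=|x_i|$, that satisfies Assumption 1 with $(1+\varepsilon)\Gamma^k$ and $\mathbf J_k$ in place of $\Gamma^k$ and $\mathbf I_k$, and that has a non-constant periodic solution.*

### 3.3 A local and a non-local region

Suppose that there are two regions,
$$\mathbf I_\ell=[0,M_\ell),\qquad\mathbf I_g=(M_g,\infty),\qquad0<M_g<M_\ell.\tag{6}$$
On the overlap, $\Gamma$ equals $\Gamma^o:=\Gamma^\ell\wedge\Gamma^g$. For a gain operator $G$, define the componentwise infimum
$$Q_G(p)=\inf\{q:\ q\gg p,\ G(q)\ll q\}.$$
Write $Q_g$ and $Q_o$ when $G$ is $\Gamma^g$ and $\Gamma^o$, respectively. Every decay point of $\Gamma^g$ is one of $\Gamma^o$. Thus $Q_o\le Q_g$, and both are finite under Assumption 2. Let
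$$T(p)=M_g\wedge\big(\Gamma^\ell(p)\vee\Gamma^g(Q_g(p))\big).$$
By Lemma 3(a) in Section 7, $T$ is monotone and continuous along non-increasing sequences. Its iterates from $(M_g,\dots,M_g)$ therefore decrease to a fixed point $p^\star$, and every $p$ with $p\le T(p)$ satisfies $p\le p^\star$. Define
$$M^\star=\|Q_o(p^\star)\|.\tag{7}$$
This number depends on $\Gamma^\ell$, $\Gamma^g$ and $M_g$, but not on $M_\ell$. The vector $p^\star$ bounds the levels with which a solution can enter the overlap from below again and again. The number $M^\star$ bounds how far it can then climb while both gains are valid.

**Theorem 2.** *For the regions (6), and under Assumption 2, there is no recurrent pair if and only if $M_\ell>M^\star$. Hence the conclusion of Theorem 1(i) holds if $M_\ell>M^\star$, and that of Theorem 1(ii) holds if $M_\ell\le M^\star$.*

### 3.4 An overlap depending only on the size of the gains

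**Theorem 3.** *Let $\gamma\in\mathcal K_\infty$ satisfy $\gamma\ge\mathrm{id}$.*

*(i) Let Assumptions 1 and 2 hold, with operators $\Gamma^k$ of maximum type whose entries satisfy $\gamma^k_{ij}\le\gamma$. If, for every $s>0$, some $\mathbf I_k$ contains $[s,\gamma^{\circ(N-2)}(s)]$, then the origin is globally asymptotically stable for (1). For the regions (6), this condition reads*
$$M_\ell>\gamma^{\circ(N-2)}(M_g).$$

*(ii) If $N\ge3$ and $0<M_g<M_\ell<\gamma^{\circ(N-2)}(M_g)$, then some $\mathcal C^\infty$ network satisfies Assumptions 1 and 2 with exactly the gains (2) and the regions (6), and has a non-constant periodic solution.*

**Remark 1.** The main theorem of [9] follows from part (i) with $N=2$. There, the Lyapunov functions are $V$ and $W$, the gains are $\gamma_\ell$, $\gamma_g$ and $\delta$, and the regions depend on $V$ only. The hypotheses of [9] provide $c>0$ with $\gamma_g(c)>M_g$ and $\delta(M_g)\le c$. Take $V_1=V$ and $V_2=M_gW/c$. If the amplitude exceeds $M_g$ while $V\le M_g$, then $W>c$ and the premise $V>\gamma_g(W)$ fails. Thus Assumption 1 holds, and the two small gain conditions of [9] give Assumption 2.

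## 4 Illustration

**Example 2** (Example 1 continued). *Checking Assumption 2.* For either operator in (2), the inequality $r\le\Gamma^k(r)$ forces the entries of $r$ to vanish one after another along the cascade. Choosing entries in the same order gives arbitrarily large decay points.

*Computing $M^\star$.* Suppose that $\gamma(M_g)\ge M_g$. Then $T$ fixes $(M_g,\dots,M_g)$, which is therefore $p^\star$. The first two components of $\Gamma^o$ vanish, so Lemma 3(c) gives
$$Q_o(p^\star)=\big(M_g,M_g,\gamma(M_g),\dots,\gamma^{\circ(N-2)}(M_g)\big),\qquad M^\star=\gamma^{\circ(N-2)}(M_g).\tag{8}$$

*System (3).* Assumption 1 holds with $\lambda_i(x_i)=|x_i|/9$, and $M^\star=4.5<5=M_\ell$. By Theorem 2, the origin is globally asymptotically stable.

No Lyapunov function $\max_i\sigma_i^{-1}(|x_i|)$ with $\sigma_i\in\mathcal K_\infty$ proves this. Such a function would give a positively invariant box $\{x:|x_i|\le q_i\}$ with $q_1=6$. Invariance at the corner $q$ requires $4q_2\le q_3$ and $4q_3\le6$, so $q_2\le\frac38$. At the boundary point $(\frac12,q_2,0)$, however, $\dot x_2=2-q_2>0$.

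**Example 3** (additive gains). For $\beta\in(0,1)$, let
$$\Gamma^\ell(r)=(0,\ r_1,\ r_2+\beta r_4,\ r_3),\qquad\Gamma^g(r)=(r_4,\ 0,\ r_2+\beta r_4,\ r_3).$$
Both matrices have spectral radius $\sqrt\beta$, so Assumption 2 holds. Again $p^\star=(M_g,\dots,M_g)$, and Lemma 3(c) gives $M^\star=M_g/(1-\beta)$. This is unbounded as $\beta\nearrow1$, although no coefficient exceeds $1$. The restriction to maximum type in Theorem 3(i) therefore cannot be dropped.

## 5 Proofs

### 5.1 Proof of Theorem 1(i)

Boundedness and stability are established first. The last part extracts a recurrent pair from any solution that does not converge to the origin.

*First part: boundedness.* Take a decay point $q\gg v(0)$ of $\Gamma^g$ whose entries all lie in $\mathbf I_g$. Suppose that there is a first time $t$ at which $v_i(t)=q_i$ for some $i$. Then $\|v(t)\|\in\mathbf I_g$, and Lemma 1 gives
$$q_i\le\Gamma^g_i(v(t))\le\Gamma_i^g(q)<q_i,$$
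which is absurd. Hence solutions are bounded and exist for all $t\ge0$.

*Second part: stability.* Let $\ell$ be an index with $0\in\mathbf I_\ell$, and let $\varepsilon\in\mathbf I_\ell$ be positive. Suppose that, for every $\eta\in(0,\varepsilon)$, some solution with $\|v(0)\|\le\eta$ reaches the amplitude $\varepsilon$. Let $w^\eta_i$ be the maximum of $v_i$ up to the first time this happens, so that $\|w^\eta\|=\varepsilon$.

If $w_i^\eta>\eta$, Lemma 1, applied when this maximum is first attained, gives $w_i^\eta\le\Gamma_i^\ell(w^\eta)$. Thus $w^\eta\le\eta\vee\Gamma^\ell(w^\eta)$. An accumulation point $w$ as $\eta\searrow0$ satisfies $\|w\|=\varepsilon$ and $w\le\Gamma^\ell(w)$, contrary to Assumption 2. Hence the origin is stable.

*Third part: attractivity.* Consider a solution that does not tend to the origin, and let
$$a=\liminf_{t\to\infty}\|v(t)\|,\qquad b_i=\limsup_{t\to\infty}v_i(t).$$
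Stability gives $a>0$, and clearly $a\le\|b\|$. Let $\mathbf K$ be the set of accumulation points of $v(t)$ as $t\to\infty$. Every $r\in\mathbf K$ satisfies $r\le b$ and $\|r\|\ge a$.

To prove (R1), it suffices to find, for each $i$, a point $r\in\mathbf K\cap\mathbf C_i$ with $r_i=b_i$. If $b_i=0$, any $r\in\mathbf K$ will do. Suppose that $b_i>0$ and that no such point exists. By compactness, there is $c\in(0,b_i)$ such that, for large $t$, $v_i(t)\ge c$ implies $v(t)\notin\mathbf C_i$. At those times, (4) and boundedness make $v_i$ decrease at a rate bounded away from zero. So $v_i$ falls below $c$ and, by Lemma 1, never returns to $c$. This contradicts $b_i>c$.

To prove (R2), let $b\wedge a\le w\le b$ with $w\ne b$, and let $J=\{i:w_i<b_i\}$. For $0<\eta<\min_{i\in J}(b_i-w_i)$, choose $t_0\ge1/\eta$ such that $\|v(t_0)\|<a+\eta$ and $v\ll b+\eta$ on $[t_0,\infty)$. Then $v(t_0)\ll w+\eta$.

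By the definition of $b$, there is a first time $t_\eta>t_0$ at which $v_i=w_i+\eta$ for some $i$, and necessarily $i\in J$. Then $v(t_\eta)\le w+\eta$, and Lemma 1 gives $v(t_\eta)\in\mathbf C_i$. Let $\eta\searrow0$ along a sequence for which $i$ is constant and $v(t_\eta)$ converges. The limit belongs to $\mathbf K\cap\mathbf C_i$ and is a witness for $i$ at $w$.

Thus $(a,b)$ is recurrent, contrary to the hypothesis. ∎

### 5.2 Proof of Theorem 1(ii)

A closed polygon is built in the space of Lyapunov values. It is then smoothed, and finally lifted to a solution of a network.

Let $(a,b)$ be recurrent. Put $p=b\wedge a$, $\mathbf B=\{r:p\le r\le b\}$ and $S=\{i:b_i>0\}$. The sets
$$\mathbf O_i=\{r\in\mathbb R^N_{\ge0}:\ r_i<(1+\varepsilon)\Gamma_i^k(r)\text{ for every }k\text{ with }\|r\|\in\mathbf J_k\}$$
are relatively open. For $i\in S$, the entry $r_i$ is positive on $\mathbf B$, so $\mathbf O_i$ contains the compact set $\mathbf C_i\cap\mathbf B$. Fix $\eta>0$ such that, for all $i\in S$,
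$$z\in\mathbf B,\quad r\in\mathbf C_i\cap\mathbf B,\quad\|z-r\|\le\eta\quad\Longrightarrow\quad z\in\mathbf O_i.\tag{9}$$

*First part: a closed polygon.* A segment in $\mathbf B$ from $y$ to $y'$ is a *descent* if $y'\le y$. It is an *$i$-ascent* if it lies in $\mathbf O_i$, the $i$-th entry increases, and the other entries stay fixed. Write $y\leadsto y'$ if finitely many descents and ascents lead from $y$ to $y'$.

Define a sequence starting at $w^0=p$. If $w^{n-1}\ne b$, then (R2) and (5) give an index $i$ and a number $\nu$, both depending on $n$, such that
$$w_i^{n-1}<b_i,\qquad a\vee w^{n-1}_i\le\nu\le\|w^{n-1}\|,\qquad w^{n-1}\wedge\nu\in\mathbf C_i.\tag{10}$$
Obtain $w^n$ by adding $\min\{\eta,b_i-w_i^{n-1}\}$ to the $i$-th entry. After finitely many steps, $w^L=b$.

This sequence cannot be followed directly. Step $n$ requires lowering the amplitude to about $\nu$, which undoes the earlier progress above $\nu$. That progress is restored recursively, as in the Tower of Hanoi.

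**Claim.** *Let $0\le n\le L$, $\mu\ge a$ and $y\in\mathbf B$. If $w^n\wedge\mu\le y\le\mu$, then $y\leadsto y\vee w^n$.*

For $n=0$, one has $y\vee w^0=y$. Assume the claim for $n-1$, and let $i$ and $\nu$ be as in (10). The induction hypothesis gives $y\leadsto y\vee w^{n-1}$.

<u>Case 1</u>: $w_i^n\le\mu$. Then $y_i\ge w_i^n$, so $y\vee w^{n-1}=y\vee w^n$.

<u>Case 2</u>: $w_i^n>\mu$. Let $\mu'=\nu\vee w_i^n$, so that $\mu<\mu'\le\nu+\eta$. Set
$$y'=y\vee(w^{n-1}\wedge\mu'),\qquad y''=y\vee(w^n\wedge\mu').$$
The segment from $y\vee w^{n-1}$ to $y'$ is a descent. From $y'$ to $y''$ only the $i$-th entry changes, and it increases. Every point $z$ of this second segment satisfies
$$w^{n-1}\wedge\nu\le z\le\nu+\eta,\qquad w_i^{n-1}\le z_i\le w_i^n.$$
Define $r$ by $r_i=w_i^{n-1}$ and $r_j=z_j\wedge\nu$ for $j\ne i$. Then $r\in\mathbf B$ and $\|z-r\|\le\eta$. Moreover, $r$ lies above $w^{n-1}\wedge\nu$ and has the same $i$-th entry and the same amplitude $\nu$. By (5) and (10), $r\in\mathbf C_i$, and by (9), $z\in\mathbf O_i$. So the segment is an $i$-ascent.

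Since $w^{n-1}\wedge\mu'\le y''\le\mu'$, the induction hypothesis applies again, now with $\mu'$. It gives $y''\leadsto y''\vee w^{n-1}=y\vee w^n$, and the claim is proved.

Taking $n=L$, $\mu=a$ and $y=p$ yields $p\leadsto b$. By (R1) and (5), for each $i\in S$ there is $\mu_i\ge a$ with $b\wedge\mu_i\in\mathbf C_i\cap\mathbf B\subset\mathbf O_i$. These points are totally ordered. Descents through all of them lead from $b$ back to $p$ and close the polygon.

*Second part: smoothing.* Parametrize the polygon by a $\mathcal C^\infty$ map $\rho^0:\mathbb R/2\pi\mathbb Z\to\mathbf B$ that traverses each segment monotonically and rests for a positive time at each vertex. For $i\in S$, let $\mathbf T_i$ be the union of the closed time intervals spent on $i$-ascents or at rest at $b\wedge\mu_i$. This set is compact and has nonempty interior. Furthermore, $\rho^0(\mathbf T_i)\subset\mathbf O_i$, and $\dot\rho_i^0\le0$ outside $\mathbf T_i$.

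Choose smooth periodic functions $\psi_i$ with $\dot\psi_i=-1$ outside $\mathbf T_i$. Let $\rho_i=\rho_i^0e^{2c\psi_i}$ for $i\in S$, and $\rho_i=0$ otherwise. For $c>0$ small enough, $\rho(\mathbf T_i)\subset\mathbf O_i$ for all $i\in S$. With $h_i=\dot\rho_i/\rho_i$, it follows that
$$\forall t,\ \forall i\in S,\qquad h_i(t)<-c\quad\text{or}\quad\rho(t)\in\mathbf O_i.\tag{11}$$

*Third part: the network.* Identify $\mathbb R^2$ with $\mathbb C$, whose imaginary unit is denoted by $\iota$. By (11), for $i\in S$, the closed curve $x^*(t)=\rho(t)e^{\iota t}$ lies in the open set
$$\mathbf Z_i=\{x\in\mathbb C^N:\ x_i\ne0,\text{ and }h_i(\arg x_i)<-c\text{ or }V(x)\in\mathbf O_i\}.$$
Take a smooth $\varphi_i:\mathbb C^N\to[0,1]$ that has compact support in $\mathbf Z_i$ and equals $1$ on the curve. Let
$$F_i(x)=\varphi_i(x)h_i(\arg x_i)-(1-\varphi_i(x))c\quad(i\in S),\qquad F_i=-c\quad(i\notin S).$$
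The network $\dot x_i=(\iota+F_i(x))x_i$ is smooth, and $x^*$ is a non-constant periodic solution of it.

Suppose that $\|V(x)\|\in\mathbf J_k$ and $|x_i|>(1+\varepsilon)\Gamma_i^k(V(x))$. Then $V(x)\notin\mathbf O_i$, so $F_i(x)\le-c$. Therefore $D^+_{f_i}V_i(x)=F_i(x)|x_i|\le-c|x_i|$, as required. ∎

### 5.3 Proof of Theorem 2

The two implications are treated in turn.

*First part: $M_\ell>M^\star$.* Suppose that $(a,b)$ is recurrent. Lemma 2 gives $a\le M_g$ and $\|b\|\ge M_\ell$. Let $p=b\wedge M_g$, so that $p\ge b\wedge a$.

Consider any $q\gg p$ with $b\not\le q$. Condition (R2) at $w=b\wedge q$ gives an index $i$ with $q_i<b_i$, together with a witness $r$. Since $p_i<q_i<b_i$, necessarily $p_i=M_g$. Hence
$$r\le q,\qquad M_g<q_i=r_i\le\Gamma_i(r).\tag{12}$$
In particular $q_i\le\Gamma_i^g(q)$, so $q$ is not a decay point of $\Gamma^g$. This proves $b\le Q_g(p)$.

Now let $r$ be a witness for an index $i$ in (R1). If $\|r\|\le M_g$, then $r\le p$ and $b_i\le\Gamma_i^\ell(p)$. Otherwise $b_i\le\Gamma_i^g(b)\le\Gamma_i^g(Q_g(p))$. Thus $p\le T(p)$, and so $p\le p^\star$.

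By (7) and Lemma 3(a), $\Gamma^o$ has a decay point $q\gg p^\star$ with $\|q\|<M_\ell$. Since $\|b\|\ge M_\ell$, (12) applies to this $q$. The amplitude of $r$ in (12) then lies in the overlap, whence $q_i\le\Gamma_i^o(r)\le\Gamma_i^o(q)<q_i$. This is a contradiction.

*Second part: $M_\ell\le M^\star$.* Let $p=p^\star$, $q=Q_o(p)$ and $b=Q_g(p)$. Then $q\le b$ and $\|b\|\ge\|q\|\ge M_\ell$. It is shown that $(M_g,b)$ is recurrent.

Lemma 3(c) gives $b=p\vee\Gamma^g(b)$, and $p=T(p)$ gives $M_g\wedge\Gamma^g(b)\le p\le M_g$. Hence $b\wedge M_g=p$ and $\|p\|=M_g$. Consequently $\Gamma(p)=\Gamma^\ell(p)$ and $\Gamma(b)=\Gamma^g(b)$.

For (R1), fix $i$. If $b_i\le\Gamma_i^g(b)$, then $b$ is a witness. Otherwise $b_i=p_i>\Gamma_i^g(b)$. In that case $p=T(p)$ forces $p_i\le\Gamma_i^\ell(p)$, and $p$ is a witness.

For (R2), let $p\le w\le b$ with $w\ne b$. If $\|w\|\ge M_\ell$, Lemma 3(b) gives $i$ with $w_i<b_i$ and $w_i\le\Gamma_i^g(w)=\Gamma_i(w)$. If $\|w\|<M_\ell$, then $w\wedge q\ne q$. Lemma 3(b), applied to $\Gamma^o$ and $w\wedge q$, gives $i$ with $w_i<q_i\le b_i$ and $w_i\le\Gamma_i^o(w)\le\Gamma_i(w)$. In both cases $w$ itself is a witness. ∎

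### 5.4 Proof of Theorem 3

For (i), by Theorem 1 it suffices to exclude a recurrent pair $(a,b)$. This takes the first three parts. The fourth proves (ii).

*First part: raising $a$.* For each $i$, the witnesses in (R1) form a compact set. Let $\mu_i$ be their largest amplitude, and let $j$ minimize $\mu_i$. The pair $(\mu_j,b)$ satisfies (R1). It also satisfies (R2): if $w\ge b\wedge\mu_j$ and $w_i<b_i$, then $w_i\ge\mu_j$, so every witness for $i$ at $w$ has amplitude at least $\mu_j$. It may thus be assumed that $a=\mu_j$.

Choose $k$ with $[a,\gamma^{\circ(N-2)}(a)]\subset\mathbf I_k$, and write $G=\Gamma^k$ and $p=b\wedge a$. The index $j$ has a witness of amplitude $a$, which lies below $p$. Hence
$$b_j\le a,\qquad b_j\le G_j(p).\tag{13}$$
By Lemma 2, $\|b\|>\gamma^{\circ(N-2)}(a)$. Since $\mathbf I_k$ is open, it contains some $\mu$ with $\gamma^{\circ(N-2)}(a)<\mu\le\|b\|$.

*Second part: climbing to the amplitude $\mu$.* For $\eta>0$, the continuous monotone map
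$$w\mapsto b\wedge\mu\wedge\big(p\vee(G(w)+\eta)\big)$$
sends $\{w:p\le w\le b\wedge\mu\}$ into itself. Its iterates from $p$ increase to a fixed point $w^\eta$.

Suppose that $\|w^\eta\|<\mu$. Then $w^\eta\ne b$, and (R2) gives an index $i$ with $w^\eta_i<b_i$ and a witness of amplitude in $[a,\mu]\subset\mathbf I_k$. So $w_i^\eta\le G_i(w^\eta)$, and the map strictly increases the $i$-th entry of $w^\eta$, which is absurd. Hence $\|w^\eta\|=\mu$. An accumulation point $w$ as $\eta\searrow0$ satisfies
$$p\le w\le b,\qquad\|w\|=\mu,\qquad w\le p\vee G(w).\tag{14}$$

*Third part: counting.* Call an index $i$ *high* if $w_i>a$. By (14), each high $i$ has an index $\pi(i)\ne i$ with $w_i\le\gamma^k_{i\pi(i)}(w_{\pi(i)})$. The map $\pi$ has no cycle of high indices. Otherwise, setting to zero the entries of $w$ outside the cycle would give a vector $r\le G(r)$ with $\|r\|\in(a,\mu]$, contrary to Assumption 2.

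Start from an index with $w_i=\mu$ and iterate $\pi$. One visits some number $d$ of distinct high indices and then reaches an index that is not high. Therefore $\mu\le\gamma^{\circ d}(a)$. Since $\gamma\ge\mathrm{id}$, the choice of $\mu$ forces $d\ge N-1$.

By (13), $j$ is not high. So all other indices are high and satisfy $w_i\le G_i(w)$. Also, $w_j\le b_j\le G_j(p)\le G_j(w)$. Thus $w\le G(w)$ with $\|w\|\in\mathbf I_k$, contrary to Assumption 2. This proves (i).

*Fourth part: sharpness.* The hypothesis of (ii) implies $\gamma(M_g)>M_g$. For $\varepsilon>0$, let
$$\tilde\gamma=\frac{\gamma}{1+\varepsilon},\qquad\tilde M_g=M_g-\varepsilon,\qquad\tilde M_\ell=M_\ell+\varepsilon.$$
If $\varepsilon$ is small, then $\tilde\gamma(\tilde M_g)>\tilde M_g>0$ and $\tilde M_\ell<\tilde\gamma^{\circ(N-2)}(\tilde M_g)$. By (8) and Theorem 2, the data (2) and (6) built from these quantities have a recurrent pair. Apply Theorem 1(ii) to them with this $\varepsilon$, $\mathbf J_\ell=[0,M_\ell]$ and $\mathbf J_g=[M_g,\infty)$. The resulting network satisfies Assumption 1 with the original data. Assumption 2 was checked in Example 2. ∎

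## 6 Conclusion and perspectives

For two systems whose regions are amplitude intervals, the regional small gain conditions of Assumption 2 can be joined across any overlap. From three systems on, a minimal overlap may be needed. Formula (7) gives it for two regions. For gains of maximum type, its worst case is $N-2$ compositions of the bound on the gains.

The test uses no information on the speeds of the subsystems, and the networks built in Section 5.2 may combine slow decay with fast growth. How far bounds on these rates reduce the critical overlap is left open, as is the effect of external inputs.

## 7 Auxiliary results

**Lemma 1.** *Let Assumption 1 hold and let $t_0<t_1$. If $v_i(t)<v_i(t_1)$ for all $t\in[t_0,t_1)$, then $v(t_1)\in\mathbf C_i$.*

*Proof.* Otherwise, since $\mathbf C_i$ is closed, $v$ stays outside $\mathbf C_i$ on some interval $[t_1-\tau,t_1]\subset[t_0,t_1]$ with $\tau>0$. By (4), $v_i$ is non-increasing there, which is a contradiction. ∎

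**Lemma 2.** *Under Assumption 2, if $(a,b)$ is recurrent, then no $\mathbf I_k$ contains $[a,\|b\|]$.*

*Proof.* Suppose that $\mathbf I_k$ does. For each $i$, a witness $r$ in (R1) has its amplitude in $\mathbf I_k$, so $b_i\le\Gamma_i^k(r)\le\Gamma_i^k(b)$. Thus $b\le\Gamma^k(b)$, contrary to Assumption 2. ∎

**Lemma 3.** *Let $G$ be a gain operator such that every vector lies below one of its decay points. Let $p\ge0$ and $q=Q_G(p)$.*

*(a) The vector $q$ is the limit of a non-increasing sequence of decay points $q^n\gg p$. The map $Q_G$ is monotone and continuous along non-increasing sequences.*

*(b) If $p\le w\le q$ and $w\ne q$, then some $i$ satisfies $w_i<q_i$ and $w_i\le G_i(w)$.*

*(c) $q=p\vee G(q)$.*

*Proof.* (a) By monotonicity, the minimum of two decay points is a decay point, which gives the sequence. The monotonicity of $Q_G$ is immediate. If $p^n$ decreases to $p$, then every decay point $q'\gg p$ satisfies $q'\gg p^n$ for large $n$. Hence $Q_G(p^n)$ decreases to $q$.

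(b) Let $J=\{i:w_i<q_i\}$ and suppose that $G_i(w)<w_i$ for all $i\in J$. Let $\tilde q^n_i=w_i+1/n$ for $i\in J$, and $\tilde q_i^n=q_i^n$ otherwise. Then $\tilde q^n\to w$, and $p\ll\tilde q^n\le q^n$ for large $n$. For large $n$, the inequality $G_i(\tilde q^n)<\tilde q_i^n$ holds on $J$ by continuity, and outside $J$ by monotonicity. Hence $q\le\tilde q^n$, and in the limit $q\le w$. This is a contradiction.

(c) By (a) and continuity, $q\ge p\vee G(q)$. If the inequality were strict in one entry, lowering that entry of $q$ slightly would give a vector $w$ violating (b). ∎
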